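\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\ind{{\mathbb{I}}}
\def\Var{{\rm Var}\,}
\def\Cov{{\rm Cov}}
\def\tmin{{\theta_{\rm min}}}
\def\tr{{\theta_{\rm r}}}
\def\xr{{x_{\rm r}}}
\def\dd{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\sV{{\mathsf V}}

\begin{document}

\title{Minimal contagious sets for proportional thresholds\\ in random regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bootstrap percolation on a random $d$-regular graph when a vertex needs a fixed fraction $\alpha\in(0,1)$ of active neighbours to become active. Letting first the number of vertices and then $d$ diverge, we prove that the smallest set activating the whole graph has density
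$\alpha-(3\varphi^2/d)^{1/3}-(\Gamma+o(1))\sqrt{\ln d/d}$.
Here $\varphi$ is the Gaussian density at its $\alpha$-quantile, and $\Gamma$ is given by the ground state formula of an explicit continuous random energy model. On the scale $d^{-1/3}$ we also determine the minimal density and the entropy of contagious sets for every time horizon $T\ge2$. A local algorithm attains the optimal coefficient of $d^{-1/3}$, and does so on every regular graph of girth at least five. The infinite-horizon replica symmetric and one-step replica symmetry breaking formulas of Guggiola and Semerjian give a strictly larger coefficient. For every $\alpha$ they are therefore not exact at large degree.
\end{abstract}

\maketitle

\section{Introduction}

The adoption of an opinion, or the spread of a failure, often requires pressure from several contacts at once. The threshold model~\cite{Granovetter}, or bootstrap percolation~\cite{CLR}, is the simplest description of this effect: a vertex of a graph becomes active, for ever, when at least $l$ of its neighbours are active. A set of initially active vertices, or seeds, is contagious if it ends up activating the whole graph.

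On a random $d$-regular graph, seeds placed at random are contagious above an explicit density $\tr$~\cite{BP}. Well chosen seeds do better, and finding them is a basic problem of influence maximization~\cite{KKT}. Their minimal density $\tmin$ is also the smallest fraction of vertices whose removal destroys the $(d-l+1)$-core. Every $d$-regular graph satisfies $\tmin\le l/(d+1)$~\cite{ABW,Reichman}. For bounded thresholds much smaller sets exist in expanders and in random graphs~\cite{CFKR,FKR,AK}, and for small degrees good upper bounds come from greedy algorithms~\cite{SPZ}. Less is known when the threshold is a fraction $\alpha$ of the degree, which includes the majority rule. There are extremal bounds for general graphs~\cite{GMM}, and linear lower bounds for majority dynamics on random regular graphs~\cite{GZ}. Random seeds achieve $\tr=\alpha-\Theta(\sqrt{\ln d/d})$, and to our knowledge the order of magnitude of $\alpha-\tmin$ had not been determined.

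The most detailed picture comes from the cavity method. Building on~\cite{ABDZ}, Guggiola and Semerjian~\cite{GS} obtained formulas for $\tmin$ at the replica symmetric (RS) level and with one step of replica symmetry breaking (1RSB), both expected to be lower bounds. They suggested that the 1RSB solution could be stable, and provably exact, at large degree, possibly also with a large threshold. They also asked for its large degree expansion, in particular for $l$ proportional to $d$.

We solve the model in this proportional regime, and the answer differs from the cavity prediction already in the leading term of $\alpha-\tmin$. The mechanism is as follows. Seeds of density $\alpha-\delta$ succeed as soon as they activate about $\delta N$ further vertices, which we call the nucleus. The vertex of rank $\tau N$ in the nucleus needs $(\delta-\tau)d$ more seed neighbours than average. Once the nucleus is given, the choice of the seeds is essentially a linear program, solved by taking the vertices with the largest weighted number of neighbours in the nucleus. These weighted numbers are nearly Gaussian \emph{for every nucleus}, because there are too few nuclei to distort their distribution. This gives $\delta\sim(3\varphi^2/d)^{1/3}$. The choice of the nucleus enters at the next order, as a spin glass problem which we also solve.

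Several ingredients are borrowed. Reducing a sparse optimization problem at large degree to a Gaussian one follows the philosophy of Dembo, Montanari and Sen~\cite{DMS}, although we do not use interpolation. The concave envelope in the answer is that of the generalized and continuous random energy models~\cite{Derrida,BK}; our Gaussian field is not hierarchical, a situation met in~\cite{BoKi}. Boosting a weak second moment bound by concentration is Frieze's idea~\cite{Frieze}. The local algorithm combines the random ordering of~\cite{ABW,Reichman} with a one-step local bias, in the spirit of Shearer's bound for cuts~\cite{Shearer}.

Sec.~\ref{sec_def} states the results and compares them with the cavity method. Sec.~\ref{sec_gauss} sets up the Gaussian approximation and optimizes the nucleus. Sec.~\ref{sec_rrg} applies this to contagious sets, and Sec.~\ref{sec_algo} analyses the local algorithm. Open questions are collected in Sec.~\ref{sec_conclu}. Two Appendices contain the proofs of two technical lemmas and the expansion of the cavity formulas.

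\section{Definitions and main results}
\label{sec_def}

\subsection{The dynamics and the optimization problem}

Let $G$ be a $d$-regular graph on a set $V$ of $N$ vertices (in~\cite{GS}, $d=k+1$). Write $\partial v$ for the neighbourhood of $v$ and $\deg(v,B)=|\partial v\cap B|$. Starting from $A^0=A$, the active set evolves as
\beq
A^{t+1}=A^t\cup\{v:\deg(v,A^t)\ge l\}\ .
\eeq
We call $A$ \emph{$T$-contagious} if $A^T=V$, where $A^\infty$ is the final active set. The minimal density of such a set is $\tmin(G,T)$, and $\tmin(G)=\tmin(G,\infty)$. Supersets of $T$-contagious sets are $T$-contagious.

Throughout, $\alpha\in(0,1)$ is fixed and $|l-\alpha d|\le2$. Unless stated otherwise $G$ is a uniformly random $d$-regular graph. The limit $N\to\infty$ is taken first. Thus ``w.h.p.'' means with probability tending to one as $N\to\infty$, for each sufficiently large $d$. The symbols $O$, $o$ and $\asymp$ refer to $d\to\infty$, uniformly in $N\ge N_0(d)$. We omit integer parts in set sizes proportional to $N$.

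Let $Z$ be a standard Gaussian variable, and define $z$ and $\varphi$ by
\beq
\PP(Z>z)=\alpha\ ,\qquad \varphi=\frac{e^{-z^2/2}}{\sqrt{2\pi}}=\E[Z\,\ind(Z>z)]=\alpha z+\E(Z-z)_+\ .
\eeq
The binary entropy is $H(p)=-p\ln p-(1-p)\ln(1-p)$.

\subsection{Main results}

For $q,y\in[0,1]$ set
\beq
\xi(q)=\int_0^q (q-t)\,\frac{e^{-z^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,\dd t\ ,\qquad
\zeta(y)=\xi\big(1-(1-y)^3\big)\ .
\label{eq_xi}
\eeq
Let $\widehat\zeta$ be the least concave majorant of $\zeta$, and put
\beq
\gamma=\int_0^1\sqrt{2\,\widehat\zeta'(y)}\,\dd y\ ,\qquad \Gamma=\frac23\,\gamma\ .
\label{eq_Gamma}
\eeq

\begin{theorem}
\label{th_main}
For every fixed $\alpha\in(0,1)$, w.h.p.
\beq
\tmin(G)=\alpha-\left(\frac{3\varphi^2}{d}\right)^{1/3}-(\Gamma+o(1))\sqrt{\frac{\ln d}{d}}\ .
\eeq
\end{theorem}

For the majority rule, $\alpha=1/2$, the coefficient of $d^{-1/3}$ is $(3/2\pi)^{1/3}\approx0.782$ and $2\pi\xi(q)=q\arcsin q+\sqrt{1-q^2}-1$. Numerically, $\widehat\zeta$ is then linear up to $y\approx0.483$ and equal to $\zeta$ beyond, and $\Gamma\approx0.264$.

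On the scale $d^{-1/3}$ we can treat every horizon $T\ge2$ and count the contagious sets. Define
\beq
\kappa_T=\min_{1=x_1\ge\dots\ge x_T=0}\ \sum_{j=1}^{T-1}x_j^2\,(x_j-x_{j+1})\ ,\qquad \kappa_\infty=\frac13\ .
\label{eq_kappa}
\eeq
These are upper Riemann sums of $\int_0^1x^2\dd x$, so $\kappa_T$ decreases to $\kappa_\infty$. Optimizing over $x_2$ gives $\kappa_{T+1}=1-\frac23(3\kappa_T)^{-1/2}$, with $\kappa_2=1$. For $0\le\rho<\varphi$ let
\beq
s(\rho)=\max\big\{\E H(p(Z))\ :\ p:\mathbb R\to[0,1],\ \E p(Z)=\alpha,\ \E[Zp(Z)]=\rho\big\}\ .
\eeq
This function is concave, hence continuous on $(0,\varphi)$. Both constraints can be met by a logistic function $p(x)=(1+e^{-h-\beta x})^{-1}$ with $\beta\ge0$: if $h$ is fixed by the first constraint, $\E[Zp(Z)]$ moves continuously from $0$ to $\varphi$ as $\beta$ grows. The inequality $H(p)+tp\le\ln(1+e^t)$ shows that this function is the maximizer, and that
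\beq
s(\rho)=\E\ln(1+e^{h+\beta Z})-h\alpha-\beta\rho\ .
\label{eq_s}
\eeq

\begin{theorem}
\label{th_entropy}
Fix $T\in\{2,3,\dots,\infty\}$ and $c>0$, and let $\rho=\sqrt{\kappa_Tc^3}$. Let ${\cal N}$ be the number of $T$-contagious sets of density $\alpha-c\,d^{-1/3}$. If $\rho>\varphi$ then ${\cal N}=0$ w.h.p. If $\rho<\varphi$ then $N^{-1}\ln{\cal N}=s(\rho)+o(1)$ w.h.p. In particular, w.h.p.
\beq
\tmin(G,T)=\alpha-(1+o(1))\left(\frac{\varphi^2}{\kappa_T\,d}\right)^{1/3}\ .
\label{eq_first_order}
\eeq
\end{theorem}

\begin{theorem}
\label{th_algo}
Fix $T\in\{2,3,\dots,\infty\}$ and $c>0$ with $\kappa_Tc^3<\varphi^2$, and let $d$ be large. There is a randomized algorithm which outputs a $T$-contagious set of any $d$-regular graph in time $O(dN)$, each vertex looking only at distance two. A vertex lying on no cycle of length three or four belongs to the output with probability at most $\alpha-c\,d^{-1/3}$.
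\end{theorem}

A random regular graph has girth at least five with probability bounded away from zero~\cite{Wormald}. The right-hand side of (\ref{eq_first_order}) is therefore also the supremum of $\tmin(G,T)$ over all $d$-regular graphs of girth at least five. To this order, random graphs are the hardest such graphs to activate.

\subsection{Comparison with the cavity method}

For $T=\infty$, Ref.~\cite{GS} gives the RS entropy and the energetic 1RSB complexity as parametric curves, whose zeros are the two predictions for $\tmin$. We expand them in Appendix~\ref{app_cavity}.

\begin{proposition}
\label{prop_cavity}
For each $c>0$ there is a value of the parameter at which both curves have density $\alpha-(c+o(1))d^{-1/3}$ and height
\beq
H(\alpha)-\frac{\rho^2}{2\alpha(1-\alpha)}+o(1)\ ,\qquad \rho=\sqrt{c^3/3}\ .
\label{eq_RS}
\eeq
Hence both cross zero at density $\alpha-(1+o(1))\,[6\alpha(1-\alpha)H(\alpha)/d]^{1/3}$.
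\end{proposition}

To compare with the theorems, take $p:\mathbb R\to[0,1]$ with $\E p(Z)=\alpha$ and $\E[Zp(Z)]=\rho>0$. The laws with densities $p/\alpha$ and $(1-p)/(1-\alpha)$ with respect to the Gaussian have means $\rho/\alpha$ and $-\rho/(1-\alpha)$. Their relative entropies $D_1,D_0$ satisfy $\alpha D_1+(1-\alpha)D_0=H(\alpha)-\E H(p(Z))$. A law of mean $m$ has relative entropy at least $m^2/2$, with equality only for a shifted Gaussian, whose relative density is unbounded when $m\ne0$. Therefore
\beq
\E H(p(Z))<H(\alpha)-\frac{\rho^2}{2\alpha(1-\alpha)}\ .
\eeq
With the logistic $p$, this shows that the RS entropy is strictly too large for every $0<\rho<\varphi$. With $p(x)=\ind(x>z)$ it gives
\beq
3\varphi^2<6\alpha(1-\alpha)H(\alpha)\ .
\eeq
Thus, for every $\alpha$ and all large $d$, the RS and 1RSB predictions lie strictly below $\tmin$. For the majority rule their coefficient of $d^{-1/3}$ is $1.013$ instead of $0.782$.

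\section{Gaussian treatment of the problem}
\label{sec_gauss}

\subsection{Weights and local fields}

In this Section $G$ is drawn from the configuration model, i.e.\ from a uniform matching of the $dN$ half-edges, and neighbours are counted with multiplicity. It is simple with probability bounded away from zero, so statements holding w.h.p.\ transfer to the uniform model~\cite{Wormald}. Fix a sequence $\delta\asymp d^{-1/3}$ and set
\beq
L=\delta\ln(1/\delta)\ ,\qquad \Lambda=\sqrt{d\delta}\ .
\eeq
For $x,y\in\mathbb R^V$ let $\la x,y\ra=N^{-1}\sum_vx_vy_v$ and $\|x\|^2=\la x,x\ra$. The \emph{field} created by $w\in\mathbb R^V$ at the vertex $u$ is
\beq
X_u(w)=\frac1{\sqrt d}\sum_{v\in\partial u}\big(w_v-\la w,1\ra\big)\ .
\eeq
It satisfies $\sum_uX_u(w)=0$ and $\la a,X(w)\ra=\la w,X(a)\ra$.

A set is \emph{small} if it has at most $3\delta N$ vertices. A \emph{weight} is a function $w:V\to[0,\Lambda]$ with small support and $\|w\|\le1$. Rounding its entries down to multiples of $1/d$ changes each field by at most $1/\sqrt d$, and there are only $e^{O(NL)}$ rounded weights. A \emph{nucleus} is an ordered set $S$ of $\delta N$ vertices, and $S[\tau]$ denotes its first $\tau N$ vertices.

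The first lemma says that edges inside small sets are close to their expectation.

\begin{lemma}
\label{lem_Omega}
There are a constant $c_0>0$ and an event $\Omega$ with $\PP(\Omega^c)\le e^{-c_0\delta N\ln^2d}$ on which the following hold uniformly.

(a) If the weight $w$ is supported in a small set $R$, then $N^{-1}\sum_{u\in R}|X_u(w)|=o(\sqrt\delta)$.

(b) For every nucleus $S$, every $B\subset S$ and all numbers $\tau_v\in[0,\delta]$, the sum $\sum_{v\in B}(\deg(v,S[\tau_v])-d\tau_v)$ is $O(N\ln d)$. It is $o(N)$ if $|B|\le N/\sqrt d$.

(c) Every small set spans $O(d\delta^2N)$ edges.
\end{lemma}

The second one identifies moderate deviations of the fields with Gaussian ones. Let $(g_v)_{v\in V}$ be independent standard Gaussian variables and $Z(w)=N^{-1/2}\sum_vw_vg_v$. To an \emph{observable} $Y$ we associate a Gaussian counterpart $\widetilde Y$:
\beq
Y=\sum_{i=1}^r\lambda_i\Big[\frac1N\sum_uf_i(X_u(w^i))-\E f_i(Z(w^i))\Big]\ ,\qquad
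\widetilde Y=\sum_{i=1}^r\lambda_i\big[f_i(Z(w^i))-\E f_i(Z(w^i))\big]\ .
\eeq

\begin{lemma}
\label{lem_mgf}
Fix $r$ and $C$. Suppose that the $w^i$ are weights supported in a common small set $R$, that the $f_i$ are $C$-Lipschitz and that $|\lambda_i|\le C\sqrt L$. Then, uniformly,
\beq
\frac1N\ln\E\big[\ind_\Omega\,e^{NY}\big]\le\frac12\Var\widetilde Y+o(L)\ .
\eeq
The reverse inequality also holds if $\E f_i'(Z(w^i))=0$ for all $i$, and $R$ consists of a fixed number $K$ of blocks of size $\delta N/K$ on which all the $w^i$ are constant.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app_lemmas}. For a weight of norm one define
\beq
M_t(w)=\frac1N\sum_u(X_u(w)-t)_+-\E(Z-t)_+\ ,\qquad M(w)=M_z(w)\ .
\eeq

\begin{lemma}
\label{lem_uniform}
Let $f$ be a fixed Lipschitz function. There is a constant $C$ such that w.h.p., for all weights $w,w'$ of norm one supported in a common small set, and all $|t-z|\le1$,
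\begin{gather}
\Big|\frac1N\sum_uf(X_u(w))-\E f(Z)\Big|\le C\sqrt L\ ,\label{eq_U1}\\
|M_t(w)-M(w')|\le C\big(\|w-w'\|+|t-z|+o(1)\big)\sqrt L\ .\label{eq_U2}
\end{gather}
\end{lemma}

\begin{proof}
Round $w,w',t$ to multiples of $1/d$, at a cost $O(d^{-1/2})=o(\sqrt L)$. This leaves $e^{O(NL)}$ observables $Y$ to be bounded. Each has $\Var\widetilde Y\le\sigma^2$, where $\sigma$ is the Lipschitz constant of $f$ in the first case and $\|w-w'\|+|t-z|$ in the second. For fixed $\epsilon>0$, Lemma~\ref{lem_mgf} applied to $\pm C\sqrt L\,Y/(\sigma+\epsilon)$ gives
$$\PP\big(\Omega,\ |Y|>C(\sigma+\epsilon)\sqrt L\big)\le2e^{-(C^2/2-o(1))NL}\ .$$
A union bound concludes, with $C$ large and independent of $\epsilon$.
\end{proof}

\subsection{The best nucleus}

For a nucleus $S$ let $\pi_vN$ be the number of predecessors of $v\in S$. Let $w^S$ be the weight of norm one which is proportional to $\delta-\pi_v$ on $S$ and vanishes elsewhere. As $N\to\infty$, the first fraction $y$ of $S$ carries a squared norm $1-(1-y)^3$.

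\begin{proposition}
\label{prop_crem}
W.h.p., $\max_SM(w^S)=(\gamma+o(1))\sqrt L$.
\end{proposition}

The proof occupies the rest of this Section.

\subsubsection{Discretization}

Let $\psi(x)=(x-z)_+-\alpha x$, so that $\E\psi'(Z)=0$. For standard Gaussians $Z,Z'$ of correlation $q$ one has $\Cov(\psi(Z),\psi(Z'))=\xi(q)$. Indeed, by Gaussian integration by parts, the first derivative of this covariance in $q$ is $\PP(Z>z,Z'>z)-\alpha^2$, and the second is the joint density at $(z,z)$. The function $\xi$ is convex and strictly increasing, with $\xi(1)\le1$.

Fix $K$ and cut $S$ into $K$ consecutive blocks of equal size. Let $w$ be obtained by averaging $w^S$ on each block and normalizing. It is non-increasing along $S$, bounded by $2/\sqrt\delta$, and $\|w-w^S\|=O(1/K)$. For $J\subset S$ put $q(J)=\|w\ind_J\|^2$, and let $\zeta_K(y)=\xi(q(S[y\delta]))$. Define $\gamma_K$ from $\zeta_K$ as in (\ref{eq_Gamma}).

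As $K\to\infty$, $\zeta_K\to\zeta$ uniformly. The concave majorants then converge uniformly and their derivatives almost everywhere. The square roots of these derivatives are bounded in $L^2$, so $\gamma_K\to\gamma$. By (\ref{eq_U2}) it is thus enough to prove, for fixed $K$, that w.h.p.
\beq
M^*:=\max_SM(w)=(\gamma_K+o(1))\sqrt L\ .
\eeq

Since $\zeta_K$ is convex on each block, its concave majorant is piecewise linear. Its vertices $0=y_0<\dots<y_r=1$ are ends of blocks, where it coincides with $\zeta_K$. They cut $S$ into segments $I_1,\dots,I_r$. Set
\beq
\Delta_j=y_j-y_{j-1}\ ,\qquad \sigma_j^2=\zeta_K(y_j)-\zeta_K(y_{j-1})\ ,\qquad b_j=\frac{\sqrt{2\Delta_jL}}{\sigma_j}\ .
\eeq
By concavity $b_j$ increases with $j$. Moreover $b_j^2\sigma_j^2=2\Delta_jL$ and $\sum_jb_j\sigma_j^2=\gamma_K\sqrt L$.

Let $\psi_q(x)=\E\psi(x+\sqrt{1-q}\,Z)$, a $1$-Lipschitz function. For $J\subset S$ define the observables
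\beq
m(J)=\frac1N\sum_u\psi_{q(J)}\big(X_u(w\ind_J)\big)-\E\psi(Z)\ ,\qquad
D_j(J)=m\big(J\cap S[y_j\delta]\big)-m\big(J\cap S[y_{j-1}\delta]\big)\ .
\eeq
The fields sum to zero, so $M(w)=m(S)=\sum_jD_j(S)$. The counterpart $\widetilde m(J)$ is the conditional expectation of $\psi(Z(w))-\E\psi(Z)$ given $g_J=(g_v)_{v\in J}$, and its variance is $\xi(q(J))$. Consequently, for each $J$, the $\widetilde D_j(J)$ are orthogonal martingale differences, and
\beq
\widetilde D_j(J)=\E[\widetilde D_j(S)\,|\,g_J]\ ,\qquad \Var\widetilde D_j(S)=\sigma_j^2\ .
\label{eq_cond}
\eeq

\subsubsection{Upper bound}

Fix $\epsilon>0$. The observable $\sum_{j\le i}b_jD_j(S)$ has a counterpart of variance $2y_iL$. By Lemma~\ref{lem_mgf} and Markov's inequality, the probability that $\Omega$ holds and that it exceeds $(2y_i+\epsilon)L$ is at most $e^{-(y_i+\epsilon-o(1))NL}$. It depends only on the first $y_iK$ blocks, which can be chosen in $e^{(y_i+o(1))NL}$ ways. So w.h.p., for all $S$ and $i$,
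$$\sum_{j\le i}b_j\big(D_j(S)-b_j\sigma_j^2\big)\le\epsilon L\ .$$
Summation by parts against the decreasing sequence $1/b_j$ yields $M^*\le\gamma_K\sqrt L+\epsilon L/b_1=(\gamma_K+O(\epsilon))\sqrt L$.

\subsubsection{Second moment}

Let $U_S(J)=\sum_jb_jD_j(J)$ and $\sV_S(J)=\Var\widetilde U_S(J)$, so that $\sV_S(S)=2L$. The key inequality is
\beq
\sV_S(J)\le2L\,\frac{|J|}{|S|}\qquad\text{for all }J\subset S\ .
\label{eq_spread}
\eeq
To prove it, let $x=|J\cap I_j|/|S|$. We have $\Var\widetilde D_j(J)=\xi(q'+q'')-\xi(q')$, with $q'=q(J\cap S[y_{j-1}\delta])$ and $q''=q(J\cap I_j)$. This expression increases with $q'$ and $q''$. As $w$ is non-increasing, it is largest for given $x$ when $J$ contains all earlier segments and the first vertices of $I_j$. It is thus at most $\zeta_K(y_{j-1}+x)-\zeta_K(y_{j-1})$, which is at most $x\sigma_j^2/\Delta_j$ because $\zeta_K$ lies below its majorant. Multiplying by $b_j^2$ and summing gives (\ref{eq_spread}).

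Call $S$ \emph{good} if $\Omega$ holds, $M(w)\ge(\gamma_K-\epsilon)\sqrt L$, and $U_S(J)\le\sV_S(J)+\epsilon L$ for all $J\subset S$. Put
$$W_S=\ind(S\text{ is good})\ e^{N(U_S(S)-L)}\ .$$
Since $\E\psi_q'(\sqrt q\,Z)=0$, both halves of Lemma~\ref{lem_mgf} apply and give $\E[\ind_\Omega e^{N(U_S(S)-L)}]=e^{o(NL)}$. We check that the other conditions remove a negligible part of this expectation.

If the condition on $J$ fails, we may add $\frac\epsilon2N(U_S(J)-\sV_S(J)-\epsilon L)$ to the exponent. By (\ref{eq_cond}), $\Cov(\widetilde U_S(S),\widetilde U_S(J))=\sV_S(J)\le2L$, and Lemma~\ref{lem_mgf} bounds this part by $e^{-(\epsilon^2/4-o(1))NL}$. There are only $2^{\delta N}=e^{o(NL)}$ sets $J$. If the condition on $M(w)$ fails, we add $\epsilon N\sqrt L\,((\gamma_K-\epsilon)\sqrt L-M(w))$ instead. As $\Cov(\widetilde U_S(S),\widetilde m(S))=\gamma_K\sqrt L$, this part is at most $e^{-(\epsilon^2/2-o(1))NL}$. Hence $\E W_S\ge e^{-o(NL)}$.

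Now take two nuclei and let $J=S\cap S'$. The goodness of $S'$ gives
$$W_SW_{S'}\le\ind_\Omega\exp\Big(N\big[U_S(S)+U_{S'}(S')-U_{S'}(J)+\sV_{S'}(J)+\epsilon L-2L\big]\Big)\ .$$
By (\ref{eq_cond}), $\widetilde U_{S'}(S')-\widetilde U_{S'}(J)$ has variance $2L-\sV_{S'}(J)$ and zero mean given $g_S$. In particular it is uncorrelated with $\widetilde U_S(S)$. Lemma~\ref{lem_mgf} and (\ref{eq_spread}) yield
$$\E[W_SW_{S'}]\le e^{N[\sV_{S'}(J)/2+(\epsilon+o(1))L]}\le\delta^{-|J|}\,e^{(\epsilon+o(1))NL}\ .$$
For a uniformly random $S'$, the mean of $\delta^{-|S\cap S'|}$ is at most $\sum_{J\subset S}\delta^{-|J|}\PP(J\subset S')\le2^{\delta N}$. The Cauchy--Schwarz inequality, applied to the average of $W_S$ over all $S$, now shows that for large $d$
\beq
\PP\big(M^*\ge(\gamma_K-\epsilon)\sqrt L\big)\ge e^{-2\epsilon NL}\ .
\label{eq_weak}
\eeq

\subsubsection{Concentration}

We use the following consequence of Talagrand's inequality for a uniform random permutation~\cite[Theorem 5.1]{Talagrand}. Let ${\cal A},{\cal B}$ be two sets of permutations. Suppose that for each element of ${\cal B}$ there is a set of at most $n_1$ positions, on at least $n_2$ of which it differs from any given element of ${\cal A}$. Then $\PP({\cal A})\PP({\cal B})\le\exp(-n_2^2/16n_1)$.

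Generate $G$ by listing the half-edges in random order and pairing consecutive entries. Take ${\cal B}=\{M^*\ge t\}$ and ${\cal A}=\{M^*\le t-x\}$. For a list in ${\cal B}$, choose a maximizing $S$ and the at most $2d\delta N$ positions of the pairs containing a half-edge of $S$. If another list differs in $n$ of these positions, at most $2n$ half-edges of $S$ change partner. Each such change modifies $NM(w)$ by at most $4/\sqrt{d\delta}$. We may therefore take $n_2=xN\sqrt{d\delta}/8$, and obtain
$$\PP(M^*\ge t)\,\PP(M^*\le t-x)\le e^{-x^2N/2048}\ .$$
With (\ref{eq_weak}), this gives $M^*\ge(\gamma_K-\epsilon-100\sqrt\epsilon)\sqrt L$ w.h.p. As $\epsilon$ is arbitrary, Proposition~\ref{prop_crem} is proved. \qed

\section{Contagious sets of random regular graphs}
\label{sec_rrg}

From now on $G$ is simple. We assume that $\Omega$ and the conclusions of Lemma~\ref{lem_uniform} and Proposition~\ref{prop_crem} hold for the value of $\delta$ in use. We also assume that all adjacency eigenvalues but the top one have modulus at most $2\sqrt d$, which holds w.h.p.\ by Friedman's theorem~\cite{Friedman}.

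\subsection{A necessary condition}

\begin{lemma}
\label{lem_nec}
Let $A$ have density $\theta\le\alpha-\delta$, and let $S$ be a nucleus. Suppose that for each $v\in S$ there is $\tau_v\in[0,\pi_v]$ with $\deg(v,A)+\deg(v,S[\tau_v])\ge l$. Let $\omega_v=\delta-\tau_v$ on $S$ and $\omega_v=0$ elsewhere. Then $w=\omega/\|\omega\|$ is a weight, and
\beq
\sqrt d\,\|\omega\|-O(L)\ \le\ \la\ind_A,X(w)\ra\ \le\ \varphi+M(w)-(\alpha-\theta)z\ .
\label{eq_nec}
\eeq
\end{lemma}

\begin{proof}
Since $\tau_v\le\pi_v$ we have $\|\omega\|^2\ge\delta^3/3$, so $w\le\sqrt{3/\delta}\le\Lambda$. For $v\in S$,
$$X_v(\ind_A)=\frac{\deg(v,A)-\theta d}{\sqrt d}\ge\sqrt d\,\omega_v-\frac{\deg(v,S[\tau_v])-d\tau_v+2}{\sqrt d}\ .$$
Take the inner product with $w$. By Lemma~\ref{lem_Omega}(b), applied to the level sets of $w$, the last term contributes $O(\ln d/\sqrt{d\delta})=O(L)$. This is the first inequality. The second follows by summing $X_u\le z+(X_u-z)_+$ over $u\in A$.
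\end{proof}

\subsection{Upper bound on the entropy}
\label{sec_upper_entropy}

We prove the upper bounds on ${\cal N}$ in Theorem~\ref{th_entropy}. Let $\theta=\alpha-c\,d^{-1/3}$ and $\delta=\alpha-\theta-2/\sqrt{(1-\alpha)d}$, and let $A$ be $T$-contagious of density $\theta$.

If $T$ is finite, at least $\delta N$ vertices outside $A$ are active at time $T-1$. Otherwise $B=A^{T-1}$ has density $b\le\alpha-2/\sqrt{(1-\alpha)d}$, while every vertex outside $B$ has at least $l$ neighbours in $B$. This gives $\sum_v(\deg(v,B)-bd)^2\ge(4-o(1))dN$, whereas the eigenvalue bound limits this sum to $4d\,b(1-b)N\le dN$.

Let $S$ consist of the first $\delta N$ vertices outside $A$ in order of activation, ties being broken arbitrarily. Let $\tau_vN$ be the number of vertices outside $A$ activated strictly before $v$. Lemma~\ref{lem_nec} applies. If $\delta(1-x_j)N$ vertices of $S$ are activated before time $j$, then
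$$\|\omega\|^2=\delta^3\sum_jx_j^2(x_j-x_{j+1})\ge\kappa_T\delta^3\ .$$
There is thus a weight $w$ of norm one with $\la\ind_A,X(w)\ra\ge\rho-o(1)$. By (\ref{eq_nec}) and (\ref{eq_U1}) this is impossible if $\rho>\varphi$.

If $\rho<\varphi$, take $h,\beta$ as in (\ref{eq_s}). For a given $w$, the number of sets of density $\theta$ with $\la\ind_A,X(w)\ra\ge\rho-o(1)$ is at most
$$e^{-N(h\theta+\beta\rho-o(1))}\prod_u\big(1+e^{h+\beta X_u(w)}\big)=e^{N(s(\rho)+o(1))}\ ,$$
by (\ref{eq_U1}). Rounding $w$ only affects the $o(1)$ terms, and there are $e^{O(NL)}$ rounded weights. Hence $N^{-1}\ln{\cal N}\le s(\rho)+o(1)$. The matching lower bound is proved in Sec.~\ref{sec_count}.

\subsection{The case $T=\infty$: proof of Theorem~\ref{th_main}}

For a constant $c$ take $\delta=(3\varphi^2/d)^{1/3}+c\sqrt{\ln d/d}$. Define $\rho$ by $\rho\,w^S_v=\sqrt d\,(\delta-\pi_v)$ for $v\in S$. As $N\to\infty$ it tends to $\sqrt{d\delta^3/3}$. Since $L\sim\frac13\delta\ln d$,
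\beq
\rho=\varphi+\Big(\frac{3c}2+o(1)\Big)\sqrt L\ .
\label{eq_rho}
\eeq

\subsubsection{Lower bound}

Let $c>\Gamma$, and suppose that some set $A$ of density $\alpha-\delta$ is contagious. Let $S$ be the first $\delta N$ vertices it activates. Lemma~\ref{lem_nec} with $\tau_v=\pi_v$ and Proposition~\ref{prop_crem} give $\rho\le\varphi+(\gamma+o(1))\sqrt L$. This contradicts (\ref{eq_rho}), so $\tmin(G)\ge\alpha-\delta$.

\subsubsection{Upper bound}

Let $c<\Gamma$, and fix a nucleus with $M(w^S)=(\gamma+o(1))\sqrt L$. This controls only a weighted average over $S$, whereas almost every vertex of $S$ must be served individually. Linear programming duality closes this gap. Let
$$\theta=\alpha-\delta+\frac{10}{\sqrt d}\ ,\qquad {\cal F}=\{a\in[0,1]^V:\ a=0\text{ on }S,\ \la a,1\ra=\theta\}\ ,\qquad \Phi(w)=\max_{a\in{\cal F}}\la a,X(w)\ra\ .$$

\emph{Step 1: every weight $w$ of norm one supported in $S$ satisfies $\Phi(w)\ge\rho\la w,w^S\ra$.} By duality,
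$$\Phi(w)=\min_{t\in\mathbb R}\Big[\theta t+\frac1N\sum_{u\notin S}(X_u(w)-t)_+\Big]\ .$$
For $|t-z|\le1$, Lemma~\ref{lem_Omega}(a) shows that the bracket equals $\alpha t+\E(Z-t)_++M_t(w)+o(\sqrt L)$. On this interval $\alpha t+\E(Z-t)_+\ge\varphi+c_1(t-z)^2$ for some $c_1>0$, with equality at $t=z$, and $M_t(w)=O(\sqrt L)$. The bracket is convex in $t$, so its minimum is reached in the interval. Put $x=\|w-w^S\|$, so that $\la w,w^S\ra=1-x^2/2$. At the minimizing $t$, Eqs.~(\ref{eq_U2}) and (\ref{eq_rho}) give
$$\Phi(w)-\rho\la w,w^S\ra\ge\Big(\gamma-\frac{3c}2-o(1)\Big)\sqrt L+c_1(t-z)^2+\frac\rho2x^2-C(|t-z|+x)\sqrt L\ .$$
The last three terms sum to at least $-O(L)$, and $\gamma>3c/2$. The right-hand side is therefore positive.

\emph{Step 2: fractional seeds.} Let ${\cal W}$ be the convex set of functions $w:V\to[0,\Lambda]$ supported in $S$ with $\la w,1\ra=\sqrt\delta$. By Cauchy--Schwarz they have $\|w\|\ge1$, so Step 1 applies to $w/\|w\|$. The minimax theorem provides a single $a\in{\cal F}$ such that
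$$\la w,X(a)-\rho\,w^S\ra\ge0\qquad\text{for all }w\in{\cal W}\ .$$
The set ${\cal W}$ contains $\Lambda\ind_B$ for every $B\subset S$ of size $N/\sqrt d$. Hence all but at most $N/\sqrt d$ vertices $v\in S$ satisfy $X_v(a)\ge\rho\,w^S_v$, that is
\beq
\sum_{u\in\partial v}a_u\ge d(\alpha-\pi_v)+10\sqrt d\ .
\label{eq_frac}
\eeq

\emph{Step 3: rounding.} These at most $\delta N$ inequalities cut a non-empty polytope out of ${\cal F}$. As in~\cite{BF}, replace $a$ by an extreme point. The set $Q$ of its non-integer coordinates then has at most $\delta N+1$ elements. Put each $u$ in $A$ independently with probability $a_u$. By Chebyshev's inequality, $\deg(v,A)$ falls more than $\sqrt d$ below its mean with probability at most $\deg(v,Q)/d$. By Lemma~\ref{lem_Omega}(c) for $S\cup Q$, the expected number of such $v\in S$ is $O(\delta^2N)=o(N/\sqrt d)$. We can thus fix an outcome with at most $N/\sqrt d$ such vertices and $\big||A|-\theta N\big|\le N/\sqrt d$.

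\emph{Step 4: activation.} By Lemma~\ref{lem_Omega}(b), fewer than $N/\sqrt d$ vertices of $S$ have $\deg(v,S[\pi_v])<d\pi_v-\sqrt d$. With (\ref{eq_frac}), all vertices of $S$ but at most $3N/\sqrt d$ have at least $l$ neighbours in $A\cup S[\pi_v]$. Add the exceptions to the seeds. By induction along $S$, the set $A\cup S$ becomes active, and its density is at least $\alpha+9/\sqrt d$.

Suppose that the final inactive set $I$ is not empty. Each of its vertices has more than $d-l$ neighbours in $I$. By the eigenvalue bound the average degree inside $I$ is at most $d|I|/N+2\sqrt d\le(1-\alpha)d-7\sqrt d$, a contradiction. Hence $\tmin(G)\le\alpha-\delta+14/\sqrt d$.

Letting $c\to\Gamma$ in both bounds proves Theorem~\ref{th_main}. \qed

\section{Algorithmic results}
\label{sec_algo}

\subsection{A local algorithm: proof of Theorem~\ref{th_algo}}

On the scale $d^{-1/3}$ a random nucleus is as good as the best one. Since $\kappa_T\to\kappa_\infty$ we may assume that $T$ is finite. Choose $c<c''<c'$ with $\rho':=\sqrt{\kappa_Tc'^3}<\varphi$, and set $\delta=c'd^{-1/3}$ and $\theta''=\alpha-c''d^{-1/3}$. Let $(x_j)$ be optimal in (\ref{eq_kappa}), and let $p$ be the logistic maximizer for $s(\rho')$, with parameters $h,\beta$.

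\begin{enumerate}
\item Each vertex independently joins layer $j\in\{1,\dots,T-1\}$ with probability $\delta(x_j-x_{j+1})$, and layer $T$ otherwise. A vertex $v$ of layer $j$ gets $w_v=x_j/\sqrt{\kappa_T\delta}$.
\item Each vertex $u$ of layer $T$ computes $X_u=d^{-1/2}\sum_{v\in\partial u}(w_v-\E w_v)$. It joins a set $A_0$, independently, with probability $p_d(X_u)=(1+e^{-h_d-\beta X_u})^{-1}$. The number $h_d$ is chosen so that the unconditional probability $\PP(u\in A_0)$ equals $\theta''$.
\item A vertex is \emph{deficient} if fewer than $l$ of its neighbours lie in $A_0$ or in an earlier layer. The output $A$ is the union of $A_0$ and the deficient vertices.
\end{enumerate}

By induction layer $j$ is active at time $j$, so $A$ is $T$-contagious.

We have $\E w_v^2=1$ and $\E w_v=O(\sqrt\delta)$. A neighbour in layer $j$ contributes $\delta x_j/\rho'+O(\delta^2)$ to $X_u$. Hence $X_u$ converges in law to $Z$, and $h_d\to h$. Condition on $v$ being in layer $j$, and let $u\in\partial v$. Taylor's formula and the identity $\E p'(Z)=\E[Zp(Z)]=\rho'$ show that the conditional probability of $u\in A_0$ is $\theta''+\delta x_j+o(\delta)$. The disjoint event that $u$ lies in an earlier layer has probability $\delta(1-x_j)$. Whatever $j$, the sum of the two is
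$$\theta''+\delta+o(\delta)=\alpha+(c'-c''+o(1))\,d^{-1/3}\ .$$
If $v$ lies on no cycle of length three or four, the sets $\{u\}\cup\partial u\setminus\{v\}$ with $u\in\partial v$ are disjoint. The $d$ neighbours then contribute independently given the layer of $v$. By Hoeffding's inequality $v$ is deficient with probability at most $e^{-c_2d^{1/3}}$ for some $c_2>0$. Thus $\PP(v\in A)\le\theta''+e^{-c_2d^{1/3}}<\alpha-c\,d^{-1/3}$. \qed

\subsection{Lower bound on the entropy}
\label{sec_count}

We now complete the proof of Theorem~\ref{th_entropy}. Let $T$ be finite, $\rho<\varphi$ and $\theta=\alpha-c\,d^{-1/3}$. In a random regular graph the fraction of vertices on cycles of length at most four vanishes as $N\to\infty$~\cite{Wormald}. Run the algorithm on such a graph. Given the layers, $A_0$ has a product law ${\cal Q}$, and
$$\E[-\ln{\cal Q}(A_0)]=N(1-\delta)\,\E H(p_d(X_u))=N(s(\rho')+o(1))\ .$$
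For fixed $d$, each of $-\ln{\cal Q}(A_0)$, $|A_0|$ and $|A|$ is a sum of $N$ bounded terms with bounded range of dependence. By Chebyshev's inequality, with probability at least $1/2$,
$${\cal Q}(A_0)\le e^{-N(s(\rho')-o(1))}\ ,\qquad |A_0|\ge(\theta-\delta)N\ ,\qquad |A|\le\theta N\ .$$
The same holds conditionally on some choice of the layers. There are therefore at least $e^{N(s(\rho')-o(1))}$ sets $A_0$ of size at least $(\theta-\delta)N$, each contained in a $T$-contagious set of size $\theta N$. A set of size $\theta N$ contains at most $e^{O(NL)}$ of them, so $N^{-1}\ln{\cal N}\ge s(\rho')-o(1)$. It remains to let $c'\to c$ and use the continuity of $s$. For $T=\infty$ one also lets the finite horizon diverge. Together with Sec.~\ref{sec_upper_entropy} this proves Theorem~\ref{th_entropy}. \qed

\section{Conclusions and perspectives}
\label{sec_conclu}

For proportional thresholds and large degree, a minimal contagious set is organized around a nucleus of density of order $d^{-1/3}$. The seeds solve a convex problem and give the leading correction to $\alpha$. The nucleus solves a random energy problem and gives the next one. In the random energy models, an interval on which the concave majorant is strictly concave corresponds to continuous replica symmetry breaking. This suggests that no finite number of breaking steps is exact for $T=\infty$, but we have not proved any statement about overlaps.

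Several questions remain open. Our results are asymptotic in $d$, and do not give the degree from which the 1RSB formula fails for a given $\alpha$. They do not cover the regimes where $l$ or $d-l$ stays bounded. Finally, a heuristic analysis of a greedy choice of the nucleus leads to (\ref{eq_Gamma}) with $\zeta$ in place of $\widehat\zeta$, a smaller constant. We conjecture that local algorithms cannot improve on it, so that an algorithmic gap would open exactly at the order $\sqrt{\ln d/d}$.

\appendix

\section{Proofs of the two technical lemmas}
\label{app_lemmas}

\subsection{Proof of Lemma~\ref{lem_Omega}}

Fix a partition of $V$ into non-empty classes $V_i$, their number being bounded in terms of $d$, and let $m_i=d|V_i|$. The number of matchings with $e_{ij}$ edges between $V_i$ and $V_j$, and $e_{ii}$ inside $V_i$, is
$$\frac{\prod_im_i!}{\prod_{i<j}e_{ij}!\ \prod_i2^{e_{ii}}e_{ii}!}\ .$$
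The $e_{ij}$ are therefore distributed as independent Poisson variables of means $m_im_j/(dN)$, halved when $i=j$, conditioned on each class having total degree $m_i$. The conditioning event has probability
$$(dN-1)!!\,\Big(\frac{e}{dN}\Big)^{dN/2}\prod_i\frac{m_i^{m_i}e^{-m_i}}{m_i!}\ ,$$
which by Stirling's formula is only polynomially small in $N$.

Call $P\subset V\times V$ \emph{coarse} if some small set has a partition into at most $d^3$ classes such that $P$ is a union of products of two classes. Let $e(P)$ be the sum of the adjacency matrix over $P$, loops counting twice. Let $\Omega$ be the event that every coarse $P$ satisfies
\beq
\Big|e(P)-\frac{d|P|}N\Big|\le\sqrt{d\delta|P|}\,\ln d+\delta N\ln^2d\ .
\label{eq_coarse}
\eeq
Before conditioning, $e(P)$ is a combination of independent Poisson variables with coefficients in $\{0,1,2\}$ and mean $d|P|/N$. By Bernstein's inequality (\ref{eq_coarse}) fails with probability at most $2e^{-2c_0\delta N\ln^2d}$, for an absolute $c_0>0$. There are $e^{O(\delta N\ln d)}$ coarse sets, and the conditioning costs a polynomial factor. This proves the bound on $\PP(\Omega^c)$.

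Statement (c) is immediate from (\ref{eq_coarse}).

For (a), let $B\subset R$ and $B_t=\{v:w_v>t\}$. Then
$$\sum_{u\in B}X_u(w)=\frac1{\sqrt d}\int_0^\Lambda\Big(e(B\times B_t)-\frac{d|B||B_t|}N\Big)\dd t\ .$$
By Cauchy--Schwarz, $\int_0^\Lambda\sqrt{|B_t|}\,\dd t\le\sqrt{\Lambda N\la w,1\ra}$ and $\la w,1\ra\le\sqrt{3\delta}$. So (\ref{eq_coarse}) bounds this sum by $O(Nd^{-1/4}\ln d)=o(N\sqrt\delta)$. Take for $B$ the vertices of $R$ where the field is positive, and then those where it is negative.

For (b), round the $\tau_v$ up, or down, to the grid $(\frac1d\mathbb Z\cap[0,\delta])\cup\{\delta\}$. This bounds the sum from above, or below, up to an error $O(|B|)$. The set $P=\{(v,u):v\in B,\ u\in S[\tau_v]\}$ is then coarse: classify the vertices by the grid cell of their rank, by their rounded $\tau_v$, and by membership in $B$. As $|P|\le|B|\delta N$ and $d\delta^3=O(1)$, the sum is
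$$O\big(\sqrt{|B|N/\delta}\,\ln d+\delta N\ln^2d\big)\ .$$
This is $O(N\ln d)$ in general, and $O(Nd^{-1/12}\ln d)$ if $|B|\le N/\sqrt d$. \qed

\subsection{Proof of Lemma~\ref{lem_mgf}}

We may assume that $f_i(0)=0$ and that the weights are rounded, since this changes $Y$ and $\Var\widetilde Y$ by $o(L)$. (For the reverse inequality no rounding is needed.) Partition $R$ into classes $V_1,\dots,V_K$ on which all the $w^i$ are constant, with $K$ bounded in terms of $d$, and let $V_0=V\setminus R$. Write
$$Y=\frac1N\sum_uF_u\ ,\qquad F_u=\sum_i\lambda_i\big[f_i(X_u(w^i))-\E f_i(Z(w^i))\big]\ ,\qquad Y_0=\frac1N\sum_{u\in V_0}F_u\ .$$
On $\Omega$, Lemma~\ref{lem_Omega}(a) gives $Y-Y_0=o(L)$.

Mark each half-edge of $V_0$ with the class of its partner, and let ${\bf p}=(p_0,\dots,p_K)$ be the frequencies of the marks. Given ${\bf p}$, the marks are arranged uniformly, by symmetry. They are thus distributed as independent marks of law ${\bf p}$, conditioned on having frequencies exactly ${\bf p}$. This event is only polynomially unlikely. Let ${\cal E}\supset\Omega$ be the event that ${\bf p}$ takes a value which occurs on $\Omega$, and fix such a value.

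\emph{One vertex.} With independent marks the vertices of $V_0$ are independent and identically distributed. Write $X^i$ and $F$ for the fields and the summand at one of them. Each $X^i$ is a sum of $d$ independent terms bounded by $\Lambda/\sqrt d=\sqrt\delta$. Its mean equals
$$\frac1{|V_0|}\sum_{u\in V_0}X_u(w^i)=-\frac1{|V_0|}\sum_{u\in R}X_u(w^i)=o(\sqrt\delta)\ ,$$
the sums being evaluated on any graph of $\Omega$ with frequencies ${\bf p}$. The same estimate for the weight $w^iw^j/\Lambda$ shows that the mean of $w^iw^j$ at a random mark is $\la w^i,w^j\ra+o(\delta)$. The mean of $w^i$ is $O(\sqrt\delta)$, so
$$\Cov(X^i,X^j)=\la w^i,w^j\ra+O(\delta)\ .$$

A sum of independent terms bounded by $b$ is within Wasserstein distance $O(b)$ of the Gaussian with the same mean and variance~\cite{CGS}. Hence $\E f_i(X^i)-\E f_i(Z(w^i))=O(\sqrt\delta)$, and $\E F=O(\sqrt{L\delta})=o(L)$. By Bernstein's inequality the $X^i$ have uniformly bounded exponential moments. The multivariate central limit theorem then gives $\Var F=\Var\widetilde Y+o(L)$. This is uniform, because along any sequence one can extract limits of the Gram matrix, of the $\lambda_i/\sqrt L$ and of the $f_i$. Expanding the exponential,
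\beq
\ln\E e^F=\E F+\frac12\Var F+O(L^{3/2})=\frac12\Var\widetilde Y+o(L)\ .
\label{eq_one_vertex}
\eeq

\emph{Upper bound.} Removing the conditioning costs a polynomial factor. So (\ref{eq_one_vertex}) gives
\beq
\E[\ind_{\cal E}\,e^{NY_0}]\le e^{N(\Var\widetilde Y/2+o(L))}\ ,
\label{eq_upperE}
\eeq
which implies the first statement.

\emph{Lower bound.} Now the $V_j$ are the $K$ blocks. The estimate on the mean, for the weight $\ind_{V_j}/\sqrt\delta$, gives $p_j\sim\delta/K$. Let $n_j$ be the number of marks $j$ at one vertex, and $\nu_j=(n_j-dp_j)/\sqrt{dp_j}$ for $1\le j\le K$. The $\nu_j$ are affine functions of the fields of these weights. Their Gaussian counterparts are independent with variance $1+o(1)$. They are uncorrelated with $\widetilde Y$, by Gaussian integration by parts and the hypothesis $\E f_i'(Z(w^i))=0$. As in (\ref{eq_one_vertex}),
$$\ln\E e^{F+{\bf h}\cdot\nu}=\frac12\Var\widetilde Y+\frac12|{\bf h}|^2+o(L)\qquad\text{for }|{\bf h}|\le\sqrt L\ .$$
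This convex function of ${\bf h}$ thus has an interior minimum ${\bf h}^*$, with value $\frac12\Var\widetilde Y+o(L)$.

Tilt the law of each vertex by $e^{F+{\bf h}^*\cdot\nu}$. Then $\nu$ has mean zero, so the mean frequencies are exactly ${\bf p}$. For fixed $d$ all mark patterns at a vertex have tilted probabilities bounded below. By the local limit theorem, the frequencies equal ${\bf p}$ with at least polynomial probability under the tilted law. On this event the terms ${\bf h}^*\cdot\nu$ sum to zero. Undoing the tilt gives
$$\E[e^{NY_0}\,|\,{\bf p}]\ge e^{N(\Var\widetilde Y/2-o(L))}\ .$$
Since $\PP({\cal E})\ge1/2$, the same bound holds for $\E[\ind_{\cal E}e^{NY_0}]$. Finally, by Cauchy--Schwarz and (\ref{eq_upperE}) for $2Y$, the contribution of ${\cal E}\setminus\Omega$ is at most $e^{O(NL)-c_0\delta N\ln^2d/2}$, which is negligible. \qed

\section{The large degree limit of the cavity formulas}
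\label{app_cavity}

We prove Proposition~\ref{prop_cavity}. Let $k=d-1$, $B(x)=\PP({\rm Bin}(k,x)\ge l)$, $g=B'=l\binom klx^{l-1}(1-x)^{k-l}$ and $b(x)=x-B(x)/g(x)$. The threshold for random seeds satisfies $\tr=b(\xr)$ and $(1-\tr)g(\xr)=1$, with $\xr$ on the increasing branch of $g$.

We first recall the $T=\infty$ solution of~\cite[Sec.~IV\,B\,2 and App.~B\,2]{GS}, written in the variable $x=v/u$. For a parameter $\lambda$, define $u(x)$ by $\lambda u^{k-1}g(x)=1$. The point $x_*\le\xr$ is fixed by $u_*:=u(x_*)=1/b(x_*)$, and $\widehat u=u(\xr)$. Thus $\lambda=b(x_*)^{k-1}/g(x_*)$. This increases with $x_*$, because $xg\le lB<kB$, so we can use $x_*$ as the parameter. With
$$F_{\rm s}=\frac\lambda{u_*}\Big[\widehat u^{\,k+1}+(k+1)\int_{\widehat u}^{u_*}u^kB(x)\,\dd u\Big]\ ,\qquad
F_{\rm e}=\frac1{u_*}\Big[\widehat u^{\,2}+2\int_{\widehat u}^{u_*}ux\,\dd u\Big]\ ,$$
the RS curve is
\beq
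\theta=\frac1{1+F_{\rm s}}\ ,\qquad s_{\rm RS}=-\ln\theta-\frac{k+1}2\ln\frac{F_{\rm e}}{u_*}-(1-\theta)\ln\frac{u_*}{g(x_*)}\ .
\label{eq_GS_RS}
\eeq
With $\varepsilon=g(x_*)=1/(\lambda u_*^{k-1})$, the energetic 1RSB curve is
\begin{align}
\theta_1&=\frac{1-\varepsilon F_{\rm s}/u_*}{1+(1-\varepsilon)F_{\rm s}}-\frac{k+1}2\,\frac{\varepsilon\,(1-F_{\rm e}/u_*)}{\varepsilon+(1-\varepsilon)F_{\rm e}}\ ,\nonumber\\
\Sigma_{\rm e}&=\ln\big(1+(1-\varepsilon)F_{\rm s}\big)-\frac{k+1}2\ln\frac{\varepsilon+(1-\varepsilon)F_{\rm e}}{\varepsilon+(1-\varepsilon)u_*}-(1-\theta_1)\ln\frac{\varepsilon+(1-\varepsilon)u_*}\varepsilon\ .
\label{eq_GS_1RSB}
\end{align}

The function $g$ is log-concave, with a maximum of order $\sqrt d$ at $\alpha+O(1/d)$, near which $(\ln g)''\asymp-d$. Log-concavity gives $B/g\le1/(\ln g)'$ on the increasing branch. Since $g(\xr)$ is of order one, both $\alpha-\xr$ and $\alpha-\tr$ are of order $\sqrt{\ln d/d}$.

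Take $x_*=\alpha-\delta$ with $\delta=c\,d^{-1/3}$, and let $\chi(x)=\ln(g(x)/g(x_*))$. On $[x_*,\xr]$,
$$\chi'(x)=(1+o(1))\,\frac{d\,(\alpha-x)}{\alpha(1-\alpha)}\ ,\qquad \chi(\xr)\asymp\frac1\delta\ ,\qquad u(x)=u_*e^{-\chi(x)/(k-1)}=u_*(1+O(\delta^2))\ ,$$
and $1/u_*=x_*+O(\delta^2)$. Using $\dd u=-u\chi'\,\dd x/(k-1)$ and $b'=B\chi'/g$ we find
\begin{align*}
F_{\rm s}&=\frac1{u_*}\Big[(1-\tr)\,\widehat u^{\,2}+\frac{k+1}{k-1}\int_{x_*}^{\xr}u^2b'\,\dd x\Big]=u_*-1+O(\delta^2)\ ,\\
\frac{F_{\rm e}}{u_*}&=1-\frac{2+O(\delta^2)}{k-1}\int_{x_*}^{\xr}(1-x)\chi'\,\dd x\ .
\end{align*}
Hence $\theta=x_*+O(\delta^2)$, and the second term of $s_{\rm RS}$ equals $\int_{x_*}^{\xr}(1-x)\chi'\,\dd x+O(\delta)$. Inserting $\ln g(x_*)=-\ln(1-\tr)-\chi(\xr)$ in (\ref{eq_GS_RS}) gives
$$s_{\rm RS}=H(\alpha)-\int_{x_*}^{\xr}(x-x_*)\chi'(x)\,\dd x+o(1)=H(\alpha)-\frac{c^3}{6\alpha(1-\alpha)}+o(1)\ .$$
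Finally $\varepsilon=e^{-\Theta(d^{1/3})}$, while $u_*$, $F_{\rm s}$ and $F_{\rm e}$ stay bounded away from zero and infinity. So (\ref{eq_GS_1RSB}) gives $\theta_1=\theta+O(d\varepsilon)$ and $\Sigma_{\rm e}=s_{\rm RS}+O(d^2\varepsilon)$. This proves (\ref{eq_RS}) for both curves, and the zero crossing follows by continuity in $x_*$. \qed

\begin{thebibliography}{99}

\bibitem{Granovetter} M. Granovetter, Am. J. Sociol. {\bf 83}, 1420 (1978).
\bibitem{CLR} J. Chalupa, P. L. Leath and G. R. Reich, J. Phys. C {\bf 12}, L31 (1979).
\bibitem{BP} J. Balogh and B. G. Pittel, Random Struct. Alg. {\bf 30}, 257 (2007).
\bibitem{KKT} D. Kempe, J. Kleinberg and \'E. Tardos, Proc. 9th ACM SIGKDD, 137 (2003).
\bibitem{ABW} E. Ackerman, O. Ben-Zwi and G. Wolfovitz, Theor. Comput. Sci. {\bf 411}, 4017 (2010).
\bibitem{Reichman} D. Reichman, Discrete Math. {\bf 312}, 1812 (2012).
\bibitem{CFKR} A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman, \emph{Contagious sets in expanders}, Proc. 26th SODA, 1953 (2015).
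\bibitem{FKR} U. Feige, M. Krivelevich and D. Reichman, Ann. Appl. Probab. {\bf 27}, 2675 (2017).
\bibitem{AK} O. Angel and B. Kolesnik, \emph{Large deviations for subcritical bootstrap percolation on the random graph}, arXiv:1705.06815.
\bibitem{SPZ} C. Schmidt, H. D. Pfister and L. Zdeborov\'a, \emph{On minimal sets to destroy the $k$-core in random networks}, arXiv:1806.03134.
\bibitem{GMM} F. Garbe, A. McDowell and R. Mycroft, \emph{Contagious sets in a degree-proportional bootstrap percolation process}, arXiv:1610.06144.
\bibitem{GZ} B. G\"artner and A. N. Zehmakan, \emph{Majority model on random regular graphs}, arXiv:1711.07423.
\bibitem{ABDZ} F. Altarelli, A. Braunstein, L. Dall'Asta and R. Zecchina, Phys. Rev. E {\bf 87}, 062115 (2013); J. Stat. Mech. P09011 (2013).
\bibitem{GS} A. Guggiola and G. Semerjian, \emph{Minimal contagious sets in random regular graphs}, J. Stat. Phys. {\bf 158}, 300 (2015), arXiv:1407.7361.
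\bibitem{DMS} A. Dembo, A. Montanari and S. Sen, Ann. Probab. {\bf 45}, 1190 (2017).
\bibitem{Derrida} B. Derrida, J. Physique Lett. {\bf 46}, L401 (1985).
\bibitem{BK} A. Bovier and I. Kurkova, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 40}, 439 and 481 (2004).
\bibitem{BoKi} E. Bolthausen and N. Kistler, Ann. Appl. Probab. {\bf 16}, 1 (2006).
\bibitem{Frieze} A. M. Frieze, Discrete Math. {\bf 81}, 171 (1990).
\bibitem{Shearer} J. B. Shearer, Random Struct. Alg. {\bf 3}, 223 (1992).
\bibitem{Wormald} N. C. Wormald, \emph{Models of random regular graphs}, in Surveys in Combinatorics, 239 (Cambridge University Press, 1999).
\bibitem{Talagrand} M. Talagrand, Publ. Math. IH\'ES {\bf 81}, 73 (1995).
\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. {\bf 195}, no. 910 (2008).
\bibitem{BF} J. Beck and T. Fiala, Discrete Appl. Math. {\bf 3}, 1 (1981).
\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method} (Springer, 2011), Chaps. 3 and 4.

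\end{thebibliography}

\end{document}
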